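\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Skew}{skew}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\SPD}{SPD}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bdiag}{bdiag}
\DeclareMathOperator{\ad}{ad}

\title{Closed-form barycenters on the Stiefel manifold:\\ a lower bound and a rigidity theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

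\begin{document}
\maketitle

\begin{abstract}
Barycenters on the Stiefel manifold $\St(n,p)$ are usually computed by iteration, even if the underlying retraction and its inverse are explicit. We ask when a closed form exists. By this we mean an exact formula that, for $n=O(p)$, applies a bounded number of products, entrywise operations, matrix functions and standard decompositions to matrices of size $O(p)$.

We consider analytic retractions that act on rotations of the frame through a matrix function, as the Riemannian exponential and the polar factor, polar-light and Cayley retractions do. Unless this function is that of the orthographic retraction, computing the barycenter of three points from the points and their weights takes $\Omega(\log p)$ operations. On the orthogonal group, the projected arithmetic mean is therefore the only weighted barycenter of this kind with a closed form. For the retractions just named, the bound holds already for equal weights.

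The proof rests on a scalar test for the linearized equation. We obtain the same bound for three-term Sylvester equations, for the Karcher and Bures--Wasserstein means of three positive definite matrices, and, if $n\ge 2p$, for inverting the differential of the Stiefel exponential.
\end{abstract}

\section{Introduction}
Averaging and interpolating data on a manifold takes two layers of computation. The inner layer moves points between the manifold and a tangent space, by a retraction $R$ and its inverse. The outer layer solves the actual problem, for instance the barycenter equation
\begin{equation}\label{eq:bary}
 \sum_{i=1}^N w_i\,R_U^{-1}(U_i)=0
\end{equation}
for the unknown point $U$. Replacing an iteration by a formula in either layer can save much work.

For the Stiefel manifold $\St(n,p)$, Jensen and Zimmermann \cite{JZ1} address the inner layer. Their polar-light retraction is of second order under the Euclidean metric, and both it and its inverse consist of a few matrix products and matrix functions. In their barycenter experiment with three points, the outer layer remains iterative. It is natural to ask whether a good choice of retraction can remove this iteration too.

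Similar questions arise elsewhere. We know of no formula with a fixed number of operations on matrices of the size of the data for any of the following:
\begin{enumerate}[(1)]
\item the Riemannian barycenter of three Stiefel points \cite{Karcher};
\item its polar factor, polar-light and Cayley counterparts \cite{KFT,JZ1};
\item the Karcher mean \cite{Moakher} and the Bures--Wasserstein barycenter \cite{AC,BJL} of three positive definite matrices;
\item the transfer of derivative data to Stiefel normal coordinates, which in Hermite interpolation is done by finite differences \cite{Z,JZ2};
\item the solution of $AZ+ZB+CZD=F$ \cite{Simoncini}, in contrast to that of $AZ+ZB=F$ \cite{BS}.
\end{enumerate}

The closest impossibility result is due to Wang and Lim \cite{WL}. They prove that for $2\le p\le n-2$ the Stiefel logarithm under the canonical metric is not an elementary, or even Liouvillian, function of the matrix entries. This notion cannot explain the above list. The polar factor and Cayley barycenters are algebraic functions of the entries, the solution of (4) is elementary once the logarithm is given, and that of (5) is rational. The difficulty in these problems is that the length of the known formulas grows with the dimension.

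We prove that this growth is unavoidable. We count the number $r$ of matrix operations in an exact formula whose matrices have at most $M$ rows and columns. An eigendecomposition, or an arbitrary analytic matrix function, counts as one operation. Our lower bounds all read
\begin{equation}\label{eq:LB}
 r\,\log(3M/p)\ \ge\ c\,\log p\qquad\text{for all }p\ge p_0,
\end{equation}
with absolute constants $c>0$ and $p_0$. They hold even if the formula is valid only on a small open set of inputs. The main findings are as follows.
\begin{itemize}
\item Let $R$ be an analytic retraction with $R_U(UA)=U\varphi(A)$ for small skew-symmetric $A$, where $\varphi$ is a scalar power series. Solving \eqref{eq:bary} for $N\ge3$, with the weights as part of the input, obeys \eqref{eq:LB} unless $\varphi(z)=z+\sqrt{1+z^2}$. The exception is attained by the orthographic retraction, whose barycenter is the projected arithmetic mean.
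\item In this class, closed-form weighted barycenters are incompatible with third-order accuracy. They are also incompatible with $R$ being analytic on the whole tangent bundle.
\item All of (1)--(5) obey \eqref{eq:LB}. For (1)--(3), the weights may be fixed and equal. For (4), we assume $n\ge2p$.
\end{itemize}
The bound excludes formulas whose length is independent of the dimension, when $n$ and $M$ are $O(p)$. The constant $c$ is small, and we make no claim about approximate solutions or about running times at a given $p$.

Our measure of complexity is a Hilbert function, a variant of the dimension that Shoup and Smolensky \cite{SS} introduced for linear circuits; see also \cite{KV}. We apply it to the set of Jacobians of a formula, which lets it handle decompositions and transcendental functions. The lower bound borrows Lindstr\"om's coin-weighing construction \cite{Lindstrom} and the use of convexity to force unique shortest paths, as in \cite{CE}.

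\emph{Organization:} Section~\ref{sec:back} fixes the notation and the model of computation. Section~\ref{sec:obs} develops the general obstruction, and Section~\ref{sec:main} applies it to barycenters and to Hermite data. Section~\ref{sec:concl} lists open questions.

\section{Background}\label{sec:back}
Let $\St(n,p)=\{U\in\R^{n\times p}\mid U^TU=I_p\}$, so that $\St(p,p)=O(p)$. The orthogonal projection onto $T_U\St(n,p)$ is $\Pi_U(Z)=Z-U\sym(U^TZ)$. At $E=\left[\begin{smallmatrix}I_p\\0\end{smallmatrix}\right]$, the tangent vectors are $\xi=\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$ with $A\in\Skew(p)$. For $\beta>0$, the metric $\beta\|A\|_F^2+\|B\|_F^2$ of \cite{HML} has the exponential map
\begin{equation}\label{eq:exp}
 \Exp_E(\xi)=e^{\Omega}Ee^{\gamma A},\qquad
 \Omega=\begin{bmatrix}2\beta A&-B^T\\B&0\end{bmatrix},\qquad \gamma=1-2\beta,
\end{equation}
see \cite[eq.~(3.9)]{JZ1}. The canonical metric has $\beta=\frac12$ and the Euclidean metric has $\beta=1$.

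We write $\mathsf L_XZ=XZ$ and $\mathsf R_YZ=ZY$. These operators commute. Thus $\kappa(\mathsf L_X,\mathsf R_Y)$ is defined by the Taylor series of $\kappa$ whenever $\kappa$ is holomorphic at $(a,b)$ and $(X,Y)$ is near $(aI,bI)$. The entrywise product is denoted by $\odot$, and
\[
 \eta(z)=\tfrac z2\coth\tfrac z2=1+\tfrac{z^2}{12}+O(z^4).
\]

\subsection{Retractions and their barycenters}
All retractions in this paper are real analytic. They need only be defined near the zero section. We say that $R$ has the \emph{profile} $\varphi$ if
\[
 R_U(UA)=U\varphi(A)\qquad\text{for all $U$ and all small }A\in\Skew(p),
\]
where $\varphi(z)=1+z+\cdots$ is a convergent real power series with $\varphi(z)\varphi(-z)=1$. Nothing is assumed about the other tangent directions. Setting $B=0$ in the formulas of \cite{JZ1} gives
\begin{equation}\label{eq:profiles}
\begin{array}{ll}
 \varphi(z)=e^z&\text{Riemannian exponential (any $\beta$), polar-light},\\[2pt]
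 \varphi(z)=(2+z)/(2-z)&\text{Cayley, Cayley variant of polar-light},\\[2pt]
 \varphi(z)=(1+z)/\sqrt{1-z^2}\quad&\text{polar factor}.
\end{array}
\end{equation}
The QR retraction is not of this type. The \emph{orthographic retraction} \cite{AM,KFT} is defined by $R_U^{-1}(V)=\Pi_U(V)$. Its profile is
\[
 \varphi^{\mathsf O}(z)=z+\sqrt{1+z^2}.
\]

For positive weights and data near a point $U_1=\dots=U_N=\hat U$, the implicit function theorem gives a unique solution $U=\mu(w;U_1,\dots,U_N)$ of \eqref{eq:bary} near $\hat U$. The \emph{$R$-barycenter} is this function, on any connected open set of inputs that contains such a point and to which $\mu$ extends analytically. The choice $R=\Exp$ gives the Riemannian barycenter. For the orthographic retraction, \eqref{eq:bary} reads $\Pi_U(G)=0$ with $G=\sum_iw_iU_i$. Its solution is the projected arithmetic mean
\begin{equation}\label{eq:proj}
 \mu=G(G^TG)^{-1/2}.
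\end{equation}

\subsection{Matrix programs}
Matrices may be complex. For differentiation, a complex number is a pair of real ones.

\begin{definition}\label{def:prog}
A \emph{matrix program} of length $r\ge1$ and size $M$ is a sequence of $r$ operations on matrices with at most $M$ rows and columns. The arguments of each operation, and the final output, are fixed real-affine functions of the input and of the earlier results. The operations are:
\begin{enumerate}[(i)]
\item a product $XY$;
\item an entrywise operation $Z_{ij}=f_{ij}(X_{ij},Y_{ij})$ with arbitrary $C^1$ functions $f_{ij}$;
\item an arbitrary $C^1$ map from an open subset of $\C^M$ to $\C^M$;
\item a primary matrix function $f(G)$, with $f$ holomorphic near the spectrum of $G$;
\item the decomposition $G=LU$ of a matrix with nonzero leading principal minors;
\item a $C^1$ eigendecomposition $G=S\Lambda S^{-1}$ of a diagonalizable matrix whose eigenvalue multiplicities do not vary with the input. The eigenvectors are normalized by $\bdiag(T_0S)=I$, where $T_0$ is fixed and $\bdiag$ keeps the diagonal blocks that belong to equal eigenvalues.
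\end{enumerate}
The program \emph{computes} a function on a manifold of inputs if it returns the exact value on some nonempty open subset. We always take $M$ at least as large as the dimensions of each input matrix.
\end{definition}

A family of problems with $n=O(p)$ \emph{has a closed form} if it is computed by programs with $r=O(1)$ and $M=O(p)$. The programs may be unrelated for different $p$.

This notion is generous. Sums, transposes and the assembly of blocks are free. Inverses, square roots, exponentials and logarithms fall under (iv). The normalization in (vi) can always be met locally, by taking for $T_0$ the value of $S^{-1}$ at one input. Cholesky, QR, polar and singular value decompositions of matrices of full rank take a bounded number of operations on suitable open sets. So do generic two-term Sylvester and Lyapunov equations. Pivoting and other sign tests add nothing, since a finite decision tree follows one branch on some open set. In particular, \eqref{eq:exp}, \eqref{eq:proj}, and the polar factor, polar-light and Cayley retractions with their inverses all have closed forms in this sense.

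\section{An obstruction to closed forms}\label{sec:obs}
Throughout, we abbreviate $\omega=10\log(3M/p)$.

\subsection{The Jacobians of a short program}
Let $\cS$ be a nonempty subset of a finite-dimensional complex vector space. Let $H(\cS)$ be the dimension of the space of functions on $\cS$ that are given by polynomials of degree at most $p^2$, and put
\[
 h(\cS)=p^{-2}\log H(\cS).
\]
A real-linear operator is written in real coordinates and then regarded as a complex matrix. \emph{Closure} means Zariski closure, which contains the Euclidean closure.

\begin{lemma}\label{lem:h}\leavevmode
\begin{enumerate}[(a)]
\item If $\cS$ lies in the closure of $\cS'$, then $h(\cS)\le h(\cS')$.
\item If $\Phi$ is affine in each of its two arguments, then $h(\Phi(\cS\times\cS'))\le h(\cS)+h(\cS')$. In particular, $h$ is subadditive under composition of operators, and fixed affine maps do not increase it.
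\item If $\cS$ is the image of a polynomial map of degree at most $5$ in at most $8M^2$ variables, then $h(\cS)\le\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Polynomials that vanish on $\cS'$ vanish on $\cS$. (b) If $\deg P\le p^2$, then $P(\Phi(x,y))$ has degree at most $p^2$ in each of $x$ and $y$. So it lies in the tensor product of the two function spaces. (c) Counting monomials in the parameters gives
\[
 H(\cS)\le\binom{8M^2+5p^2}{5p^2}\le\Big(\frac{13eM^2}{5p^2}\Big)^{5p^2}\le(3M/p)^{10p^2}.\qedhere
\]
\end{proof}

We often combine (a) with the identity theorem, and refer to this as \emph{continuation}. The image of an analytic map on a connected manifold lies in the closure of the image of any nonempty open subset. Likewise, let $\cL(\theta)$ be a holomorphic family of operators, invertible on an open set $\Theta$ of real or complex parameters. Every inverse $\cL(\theta)^{-1}$ that is reached by analytic continuation of $\cL$ lies in the closure of $\{\cL(\theta)^{-1}\mid\theta\in\Theta\}$. Indeed, $(\det\cL)^{\deg P}P(\cL^{-1})$ is holomorphic for every polynomial $P$.

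\begin{lemma}\label{lem:upper}
Let a program of length $r$ and size $M$ compute $F$ on an open subset $\mathcal D$ of a submanifold of a matrix space. Then $DF(x)$ is the restriction to the tangent space of a linear map $J(x)$, where $h(\{J(x)\mid x\in\mathcal D\})\le r\omega$.
\end{lemma}
\begin{proof}
We show that the derivative of each operation is given by a linear map in the closure of a set as in Lemma~\ref{lem:h}(c). For (i), (ii) and (iii), the Jacobian is a fixed linear function of at most $4M^2$, $8M^2$ and $4M^2$ real numbers, respectively.

For (iv), let $G=S\Lambda T$ be diagonalizable, with $T=S^{-1}$. The derivative is
\[
 \dot G\mapsto S\big(K\odot(T\dot GS)\big)T,
\]
where $K$ holds the divided differences of $f$ \cite[Chapter~3]{Higham}. This has degree $5$ in the entries of $S,T,K$, which we treat as independent variables. Other matrices $G$ are covered by continuity.

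For (v), put $W=L^{-1}\dot GU^{-1}$. Then $\dot L=LW_{\rm low}$ and $\dot U=W_{\rm up}U$, with the strictly lower and the upper triangular part of $W$. This has degree $3$ in the entries of $L,U,L^{-1},U^{-1}$.

For (vi), put $T=S^{-1}$ and $W=T\dot S$. Then $T\dot GS=W\Lambda-\Lambda W+\dot\Lambda$ and $\bdiag(T_0SW)=0$. Let $K_{ij}=1/(\lambda_j-\lambda_i)$ if $\lambda_i\neq\lambda_j$, and $K_{ij}=0$ otherwise. With $W_0=K\odot(T\dot GS)$ we get
\[
 \dot\Lambda=\diag(T\dot GS),\qquad \dot S=S\big(W_0-\bdiag(T_0SW_0)\big),
\]
which has degree at most $5$ in $S,T,K$.

Appending the result of an operation to the list of known values is a step whose Jacobian is a fixed affine function of one of these maps. The chain rule and Lemma~\ref{lem:h} finish the proof.
\end{proof}

\subsection{Three-term Sylvester equations}
Let $\cS_q$ be the set of inverses of all invertible operators $Z\mapsto AZ+ZB+CZD$ on $\C^{q\times q}$.

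\begin{theorem}\label{thm:three}
There is an absolute constant $c_0>0$ such that $h(\cS_q)\ge c_0\log p$ for all large $p$ and $p/5\le q\le p$. Every program that computes the solution $Z$ of $AZ+ZB+CZD=F$ from $A,B,C,D,F\in\R^{p\times p}$ obeys \eqref{eq:LB}.
\end{theorem}
\begin{proof}
Let $\ell=2^k$ be the largest power of two with $3\ell^5\le q$. Put $u=\lfloor q/(6\ell)\rfloor$ and $m=2\ell u$. We construct inverse operators whose entries have many linearly independent products.

\emph{Step 1: binary vectors with many distinct sums.} Identify $\{0,\dots,\ell-1\}$ with $\{0,1\}^k$. For nonempty $S\subseteq\{1,\dots,k\}$, order the points of even parity in $\{0,1\}^S$. For $1\le j\le2^{|S|-1}$, let $f_{S,j}(x)=1$ if $x|_S$ is among the first $j$ of them, and $f_{S,j}(x)=0$ otherwise. This defines a family $\mathcal F$ of at most $\ell^2/2$ vectors in $\{0,1\}^\ell$. The Walsh coefficient
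\[
 \sum_xf_{S,j}(x)(-1)^{\sum_{i\in T}x_i}
\]
vanishes for $T\not\subseteq S$ and equals $j2^{k-|S|}$ for $T=S$. By descending induction on $|S|$, the sum $\sum_{S\ne\emptyset}f_{S,j_S}$ determines all $j_S$. So the number of distinct sums of $\ell-1$ members of $\mathcal F$ is at least
\begin{equation}\label{eq:sums}
 \prod_{S\neq\emptyset}2^{|S|-1}=2^{k\ell/2-\ell+1}\ge(\ell/4)^{\ell/2}.
\end{equation}

\emph{Step 2: from vectors to entries of matrix products.} Let $z_{ij}$, $0\le i,j<m$, be variables. Define $m\times m$ matrices by
\[
 (X_0)_{ij}=\eps^{(j-i)^2},\qquad (X_1)_{ij}=\eps^{(j-i)^2}z_{ij},\qquad
 (X_2)_{ij}=\begin{cases}1,&j=i-u,\\0,&\text{otherwise}.\end{cases}
\]
For $0\le t<\ell$ and $f\in\mathcal F$, put
\[
 W_{t,f}=X_{f(0)}X_2^t\,X_{f(1)}X_2^t\cdots X_{f(\ell-1)}X_2^t .
\]
A \emph{track} is a triple $\tau=(t,d,i)$ with $0\le t<\ell$, $1\le d\le u$ and $0\le i<d$. It owns the variables
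\[
 z_{\tau,s}:=z_{i+sd,\;i+(s+1)d+tu},\qquad 0\le s<\ell .
\]
All indices are at most $m-1$. These variables are distinct for distinct $(\tau,s)$: the difference $d+tu$ of the two indices determines $t$ and $d$, and then the first index determines $i$ and $s$. The number $\nu=\ell u(u+1)/2$ of tracks satisfies $m^2/8\le\ell\nu\le m^2/4$.

The entry $(i,i+\ell d)$ of $W_{t,f}$ is a sum over index paths. If the factor $X_{f(s)}$ raises the index by $\delta_s\in\mathbb Z$, then $\sum_s\delta_s=\ell(d+tu)$, and the path carries the power $\eps^{\sum_s\delta_s^2}$. By strict convexity, the exponent is minimal only if all $\delta_s$ equal $d+tu$. This is the path of the track. Hence
\[
 \eps^{-\ell(d+tu)^2}(W_{t,f})_{i,\,i+\ell d}=\prod_{s=0}^{\ell-1}z_{\tau,s}^{f(s)}+O(\eps).
\]
Multiply $\ell-1$ such entries for every track. This gives products of at most $p^2$ entries. By \eqref{eq:sums}, their limits include at least $(\ell/4)^{\ell\nu/2}\ge(\ell/4)^{m^2/16}$ distinct monomials. Linear independence is an open condition. So for a small fixed $\eps\ne0$, that many products are linearly independent polynomials in $z$.

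\emph{Step 3: from matrix products to one inverse.} Let $A=\diag(X_0,X_1,X_2)$. Let $C$ be the cyclic block permutation for which $C^jAC^{3-j}$ is block diagonal with leading block $X_j$, $j=0,1,2$. Then $W_{t,f}$ is the leading block of a word in $A$ and $C$ of length at most $4\ell^2$.

For each $(t,f)$, take a directed path whose edges spell this word backwards. The disjoint union of these paths has at most $\frac12\ell^3(4\ell^2+1)\le q$ vertices. Let $B$ and $D$ be the adjacency matrices of its edges labeled $A$ and $C$, respectively. Pad all four matrices with zeros to size $q$, which is possible as $3m\le q$. The operator $\mathcal K:Z\mapsto AZB+CZD$ is nilpotent, and
\[
 (I-\mathcal K)^{-1}Z=\sum_{\text{words }v}v(A,C)\,Z\,v^{\rm rev}(B,D).
\]
If $a$ and $b$ are the first and last vertex of a path, then $v^{\rm rev}(B,D)_{ab}$ is $1$ for the word of that path and $0$ for all other words. Thus the $(i,b)$ entry of $(I-\mathcal K)^{-1}(e_je_a^T)$ is $(W_{t,f})_{ij}$.

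Let $\mathcal T_q$ be the set of inverses of all invertible operators $Z\mapsto Z-AZB-CZD$. We have shown that $H(\mathcal T_q)\ge(\ell/4)^{m^2/16}$. Since $m\sim q/3$ and $\log\ell\sim\frac15\log q$, we get $h(\mathcal T_q)\ge c_1\log p$ for large $p$, with an absolute $c_1>0$.

\emph{Step 4: conclusion.} For invertible $B$ and $C$, which are dense,
\[
 Z-AZB-CZD=C\big(-C^{-1}AZ-ZDB^{-1}+C^{-1}ZB^{-1}\big)B .
\]
Lemma~\ref{lem:h} with $M=p$ gives $h(\mathcal T_q)\le h(\cS_q)+10\log3$. This proves the first claim. For the second, the derivative of $Z$ with respect to $F$ is the inverse operator. Lemma~\ref{lem:upper} and continuation give $r\omega\ge h(\cS_p)$.
\end{proof}

\subsection{A scalar test}
Many linearized matrix equations contain every three-term equation as a limit. This can be detected with $1\times1$ matrices.

Let $X=(X_i)$ and $Y=(Y_j)$ be finite tuples of complex $q\times q$ matrices near scalar tuples $x^0I$ and $y^0I$. A \emph{two-sided family} is an operator $\cL(X,Y)$ on $(\C^{q\times q})^k$ given by a convergent power series in the operators $\mathsf L_{X_i-x_i^0I}$ and $\mathsf R_{Y_j-y_j^0I}$. The coefficients are $k\times k$ matrices that mix the $k$ components. For scalar arguments, the series is a $k\times k$ matrix, whose determinant we call the \emph{symbol} $\sigma(x,y)$.

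We call $(x^0,y^0)$ a \emph{curved zero} if, at this point, $\sigma=0$, both partial gradients $\sigma_x,\sigma_y$ are nonzero, and
\[
 v^T\sigma_{xy}\,v'\ne0\qquad\text{for some }v\in\ker\sigma_x,\ v'\in\ker\sigma_y .
\]
This bilinear form is the one behind the rotational curvature of Phong and Stein \cite{PS}. By the product rule, the condition is unchanged if $\sigma$ is multiplied by a nonvanishing holomorphic function.

\begin{lemma}\label{lem:test}
Let $(x^0,y^0)$ be a curved zero, and let $\mathcal I$ be the set of all inverses $\cL(X,Y)^{-1}$ with $(X,Y)$ in a neighborhood of $(x^0I,y^0I)$. Then $h(\mathcal I)\ge h(\cS_q)-\omega$.
\end{lemma}
\begin{proof}
We may assume $x^0=y^0=0$. Since $\sigma=0$ and $d\sigma\ne0$, the constant coefficient has corank one. After multiplication by constant invertible matrices, it equals $\diag(0,I_{k-1})$. By the Neumann series, the Schur complement of the trailing block is a two-sided family with $k=1$. Its symbol is $\sigma$ times a nonvanishing function. If it is invertible, so is $\cL$, and its inverse is the leading block of $\cL^{-1}$. So we may assume $k=1$.

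With noncommutative quadratic forms $P$ and $P'$, we then have
\[
 \cL=\sum_i\sigma_{x_i}\mathsf L_{X_i}+\sum_j\sigma_{y_j}\mathsf R_{Y_j}+\mathsf L_{P(X)}+\mathsf R_{P'(Y)}
 +\sum_{i,j}\sigma_{x_iy_j}\mathsf L_{X_i}\mathsf R_{Y_j}+O(\|(X,Y)\|^3).
\]
Scale $v$ so that $v^T\sigma_{xy}v'=1$, and choose $u,u'$ with $\sigma_xu=\sigma_yu'=1$. Given $A,B,C,D$, put
\[
 X_i=\eps v_iC+\eps^2u_i\big(A-P(v)C^2\big),\qquad Y_j=\eps v_j'D+\eps^2u_j'\big(B-P'(v')D^2\big).
\]
Then $\eps^{-2}\cL(X,Y)\to\mathsf L_A+\mathsf R_B+\mathsf L_C\mathsf R_D$ as $\eps\to0$. If the limit is invertible, $\eps^2\cL^{-1}$ tends to its inverse. Thus $\cS_q$ lies in the closure of $\C\cdot\mathcal I$, and Lemma~\ref{lem:h} applies.
\end{proof}

From now on $q=\lfloor p/4\rfloor$. By Theorem~\ref{thm:three} and Lemma~\ref{lem:test}, the bound \eqref{eq:LB} follows as soon as we have
\begin{equation}\label{eq:goal}
 h(\mathcal I)\le(r+3)\,\omega
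\end{equation}
for the inverses $\mathcal I$ of some two-sided family near a curved zero. Indeed, we then get $5r\omega\ge(r+4)\omega\ge c_0\log p$.

To pass from skew-symmetric matrices to independent $X$ and $Y$, we use a fixed embedding. Let $V=[V_1\ V_2]\in\C^{p\times2q}$ have the columns $(e_{2j-1}+\mathrm ie_{2j})/\sqrt2$, so that $V^*V=I$ and $V^TV=0$. Define
\[
 \iota(X,Y)=G-G^T\quad\text{with }G=V_1XV_1^*+V_2YV_2^*,\qquad\quad \rho(Z)=V_1^*ZV_2 .
\]
For $A=\iota(X,Y)$ and every $Z\in\C^{p\times p}$,
\begin{equation}\label{eq:inter}
 \rho(AZ)=X\rho(Z),\qquad\rho(ZA)=\rho(Z)Y .
\end{equation}
Moreover, $\rho(V_1FV_2^*)=F$ and $\rho\big((V_1FV_2^*)^T\big)=0$. So $\rho$ has a fixed linear right inverse with skew-symmetric values. With $G+G^T$ in place of $G-G^T$, the same holds for symmetric matrices.

\section{Barycenters and Hermite data}\label{sec:main}

\subsection{Linearizing the barycenter equation}
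To a profile $\varphi$ we attach the kernel
\[
 \kappa(a,b)=\frac{a-b}{2}\cdot\frac{\varphi(a)+\varphi(b)}{\varphi(a)-\varphi(b)} .
\]
It is holomorphic near the origin, with $\kappa(0,0)=1$ and $\kappa(-a,-b)=\kappa(a,b)$. Call $(a,b)\in\C^2$ a \emph{witness} if $\kappa$ continues analytically along some path from the origin to $(a,b)$ and there satisfies
\begin{equation}\label{eq:wit}
 \kappa\,\kappa_a\kappa_b\ne0,\qquad \kappa\,\kappa_{ab}\ne\kappa_{ab}(0,0).
\end{equation}

\begin{lemma}\label{lem:wit}
Let $N\ge3$, and let $R$ have a profile with a witness $(a,b)$. Every program that computes the $R$-barycenter from $N$ weights and $N$ points obeys \eqref{eq:LB}. If $\kappa(a,b)=1-N/2$, the same holds for the fixed weights $w_1=\dots=w_N=1$.
\end{lemma}
\begin{proof}
Let $D_1\mu$ be the derivative of $\mu$ with respect to $U_1$. The projection $\Pi_{U_1}$ is quadratic in $U_1$. By Lemmas~\ref{lem:h} and \ref{lem:upper}, the operators $D_1\mu\circ\Pi_{U_1}$ form a set with $h\le(r+1)\omega$ on the open set where the program is correct. By continuation, this holds on the whole domain of $\mu$. In particular, it holds near a point $U_1=\dots=U_N=\hat U$.

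Let $g$ be the local inverse of $\varphi$. Take data $U_i=\hat UQ_i$ with $Q_i\in SO(p)$ near $I$. The equation $\sum_iw_i\,g(Q^TQ_i)=0$ has a unique solution $Q\in SO(p)$ near $I$. Then $\hat UQ$ solves \eqref{eq:bary}, so $\mu=\hat UQ$.

Now let $Q_i=\varphi(A_i)$ with small $A_i\in\Skew(p)$ and $\sum_iw_iA_i=0$, so that $Q=I$. Move $A_1$ alone in the direction $F\in\Skew(p)$. The resulting velocity of $Q$ is
\[
 Z=\hat U^TD_1\mu\big[\hat U\,D\varphi(A_1)[F]\big],
\]
and differentiating the equation gives $\sum_iw_i\,Dg(Q_i)[ZQ_i]=w_1F$. The operator $Z\mapsto Dg(Q_i)[ZQ_i]$ is the function
\[
 \frac{(a-b)\varphi(b)}{\varphi(a)-\varphi(b)}=\kappa(a,b)-\frac{a-b}2
\]
evaluated at $(\mathsf L_{A_i},\mathsf R_{A_i})$. The terms $(a-b)/2$ cancel in the weighted sum. Hence
\[
 \sum_iw_i\,\kappa(\mathsf L_{A_i},\mathsf R_{A_i})\,Z=w_1F .
\]
The factors $D\varphi(A_1)$ and $1/w_1$ each add at most $\omega$ to $h$. So the inverses of the operators on the left, acting on $\Skew(p)$, form a set with $h\le(r+3)\omega$.

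Set $A_3=\dots=A_N$ and merge the weights of these points into $w_3$. The free parameters are $A_1$ and $A_2$, and in the first case also $w_1,w_2,w_3$. By continuation they may be complex. Take $A_i=\iota(X_i,Y_i)$. By \eqref{eq:inter}, the bound $(r+3)\omega$ passes to the inverses of
\[
 \cL(X,Y)=\sum_{i=1}^3w_i\,\kappa(\mathsf L_{X_i},\mathsf R_{Y_i}),\qquad
 X_3=-\frac{w_1X_1+w_2X_2}{w_3},\quad Y_3=-\frac{w_1Y_1+w_2Y_2}{w_3}.
\]

If the weights vary, continue at $X=Y=0$, within the connected set $\{w\in\C^3\mid w_3\neq0\}$, to $w=(1,1,-2\kappa(a,b))$. In the case of equal weights, $w=(1,1,N-2)$ has this value already. Next, follow the path to the witness through scalar points with $x_2=-x_1$ and $y_2=-y_1$. There $x_3=y_3=0$, and the second term of $\cL$ continues along with the first because $\kappa$ is even. We arrive at $x^0=(a,-a)$, $y^0=(b,-b)$, and \eqref{eq:goal} holds near this point.

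The symbol is
\[
 \sigma=\kappa(x_1,y_1)+\kappa(x_2,y_2)+w_3\,\kappa\Big(-\frac{x_1+x_2}{w_3},-\frac{y_1+y_2}{w_3}\Big).
\]
At $(x^0,y^0)$, evenness gives $\sigma=0$, $\sigma_x=\kappa_a(a,b)\,(1,-1)$ and $\sigma_y=\kappa_b(a,b)\,(1,-1)$. For $v=v'=(1,1)^T$,
\[
 v^T\sigma_{xy}v'=2\kappa_{ab}(a,b)+\frac4{w_3}\kappa_{ab}(0,0)=2\Big(\kappa_{ab}(a,b)-\frac{\kappa_{ab}(0,0)}{\kappa(a,b)}\Big).
\]
By \eqref{eq:wit}, this is a curved zero.
\end{proof}

\subsection{Rigidity of the orthographic profile}
\begin{lemma}\label{lem:rigid}
Every profile $\varphi\ne\varphi^{\mathsf O}$ has a witness.
\end{lemma}
\begin{proof}
If $\kappa\kappa_{ab}$ is not constant, then neither $\kappa_a$ nor $\kappa_b$ vanishes identically, and \eqref{eq:wit} holds at generic points near the origin. So assume that $\kappa\kappa_{ab}$ is a constant, which we write as $(\tau-1)/6$. We show that $\varphi=\varphi^{\mathsf O}$.

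Define $f$ by $\varphi(f(x))=e^x$. It is odd, and $u=f'$ satisfies $u(0)=1$ and $u'(0)=0$. Put $x=s+d$, $y=s-d$ and
\[
 k=\kappa(f(x),f(y))=\tfrac12\big(f(s+d)-f(s-d)\big)\coth d .
\]
Since $4\partial_x\partial_y=\partial_s^2-\partial_d^2$, our assumption reads
\begin{equation}\label{eq:pde}
 k\,(k_{ss}-k_{dd})=\tfrac23(\tau-1)\,u(s+d)\,u(s-d).
\end{equation}
With $u=u(s)$, the expansions in $d$ are
\begin{align*}
 k&=u+\Big(\frac{u''}6+\frac u3\Big)d^2+\Big(\frac{u''''}{120}+\frac{u''}{18}-\frac u{45}\Big)d^4+O(d^6),\\
 k_{ss}-k_{dd}&=\tfrac23(u''-u)+\tfrac1{15}(u''''-5u''+4u)\,d^2+O(d^4),\\
 u(s+d)u(s-d)&=u^2+(uu''-u'^2)\,d^2+O(d^4).
\end{align*}
The constant terms in \eqref{eq:pde} give $u''=\tau u$. Hence $uu''-u'^2$ is constant and equal to $\tau$. The terms in $d^2$ now give
\[
 (\tau-1)\,u^2\Big(\frac{\tau-4}{15}+\frac{\tau+2}9\Big)=\tfrac23(\tau-1)\tau,
 \quad\text{that is,}\quad(\tau-1)\big((4\tau-1)u^2-15\tau\big)=0 .
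\]
If $\tau\ne1$, then $s=0$ gives $\tau=-1/11$, and $u$ must be constant. This contradicts $u''=\tau u$. So $\tau=1$, $u=\cosh$ and $f=\sinh$, which means $\varphi=\varphi^{\mathsf O}$.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $p\le n\le M$ and $N\ge3$, and let $R$ be an analytic retraction on $\St(n,p)$ with profile $\varphi$.
\begin{enumerate}[(a)]
\item If $\varphi\ne\varphi^{\mathsf O}$, then every matrix program that computes the $R$-barycenter from $N$ weights and $N$ points obeys \eqref{eq:LB}.
\item If $\varphi$ is one of the profiles \eqref{eq:profiles}, then this holds also for fixed equal weights.
\end{enumerate}
The constants in \eqref{eq:LB} do not depend on $R$, $n$ or $N$.
\end{theorem}
\begin{proof}
Part (a) follows from Lemmas~\ref{lem:wit} and \ref{lem:rigid}. For (b) we need a witness with $\kappa=1-N/2<0$.

\emph{Exponential profile.} Here $\kappa=\eta(a-b)$ and $\kappa_{ab}(0,0)=-\frac16$. The function $\chi(\theta)=\eta(\mathrm i\theta)=\frac\theta2\cot\frac\theta2$ has a power series in $\theta^2$ whose nonconstant coefficients are all negative. Thus $\chi',\chi''<0$ on $(0,2\pi)$, where $\chi$ decreases from $1$ to $-\infty$. Take $(a,b)=(\mathrm i\theta,0)$ with $\chi(\theta)=1-N/2$. Then $\kappa_a=-\kappa_b\ne0$ and $\kappa\kappa_{ab}=\chi\chi''>0$.

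\emph{Cayley profile.} Here $\kappa=1-ab/4$ and $\kappa_{ab}=-\frac14$. Take $a=b=\sqrt{2N}$.

\emph{Polar factor profile.} Here $\kappa=\frac12\big(1-ab+\sqrt{(1-a^2)(1-b^2)}\big)$. Continue along a complex path in the diagonal $a=b$ that avoids $\pm1$. On this path the root equals $1-a^2$, and
\[
 \kappa=1-a^2,\qquad\kappa_a=\kappa_b=-a,\qquad\kappa\kappa_{ab}=a^2-\tfrac12 .
\]
Take $a=b=\sqrt{N/2}$.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $N\ge3$, and consider a family of analytic retractions on $\St(n,p)$, $n=O(p)$, with a common profile.
\begin{enumerate}[(a)]
\item For $n=p$, the weighted barycenter has a closed form if and only if the retractions are orthographic near the zero section.
\item The weighted barycenter has no closed form if the retractions are analytic on the whole tangent bundle, or if they agree with some exponential \eqref{eq:exp} to third order.
\end{enumerate}
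\end{corollary}
\begin{proof}
For $n=p$, the profile determines the retraction near the zero section. So (a) follows from Theorem~\ref{thm:main} and \eqref{eq:proj}.

For (b), it suffices to exclude the profile $\varphi^{\mathsf O}$. It has no cubic term, unlike $e^z$. Further, let $A=e_1e_2^T-e_2e_1^T$. For this profile, the square of the $(1,1)$ entry of $U^TR_U(tUA)$ is $1-t^2$ for small $t$. If $R$ were analytic on the whole tangent bundle, this would hold for all real $t$, which is impossible.
\end{proof}

\begin{remark}
On $O(p)$, the assumption $N\ge3$ is sharp. For two points, $\mu=U_1\zeta(U_1^TU_2)$, where the scalar function $\zeta(z)$ solves $w_1g(1/\zeta)+w_2g(z/\zeta)=0$ and $g$ is the local inverse of $\varphi$. An eigendecomposition and an entrywise operation on the eigenvalues turn this into a closed form, for every profile.
\end{remark}

\subsection{Means of positive definite matrices}
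For $P_1,\dots,P_N\in\SPD(p)$, the Karcher mean is the solution $G\in\SPD(p)$ of $\sum_i\log(G^{-1}P_i)=0$ \cite{Moakher}. The Bures--Wasserstein barycenter is the solution $G\in\SPD(p)$ of $\sum_iT_i=NI$, where $T_i\in\SPD(p)$ is defined by $T_iGT_i=P_i$ \cite{AC,BJL}. Both are unique minimizers with positive definite Hessians, so they are analytic on the connected set $\SPD(p)^N$.

\begin{theorem}
For $N\ge3$, every matrix program that computes one of these two means obeys \eqref{eq:LB}.
\end{theorem}
\begin{proof}
For the Karcher mean, take $P_i=e^{A_i}$ with small symmetric $A_i$ and $\sum_iA_i=0$. Then $G=I$. The linearization is that of Lemma~\ref{lem:wit} with $\varphi=\exp$, now on symmetric matrices. The rest of that proof applies with the symmetric version of $\iota$ and the witness from Theorem~\ref{thm:main}(b).

For the second mean, take $P_i=T_i^2$ with $T_i$ near $I$ and $\sum_iT_i=NI$. Again $G=I$. Move $P_1$ alone in the direction $T_1F+FT_1$, and let $Z=\dot G$. From $\dot T_iT_i+T_i\dot T_i+T_iZT_i=\dot P_i$ and $\sum_i\dot T_i=0$ we obtain
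\[
 \sum_i\kappa(\mathsf L_{T_i},\mathsf R_{T_i})Z=F,\qquad\kappa(a,b)=\frac{ab}{a+b}.
\]
The inverses of these operators form a set with $h\le(r+1)\omega$. Put $T_3=\dots=T_N$ and $T_i=I+\iota(X_i-I,Y_i-I)$, with the symmetric $\iota$. We get a two-sided family with the symbol
\[
 \sigma=\kappa(x_1,y_1)+\kappa(x_2,y_2)+(N-2)\kappa(x_3,y_3),\quad
 x_3=\frac{N-x_1-x_2}{N-2},\ \ y_3=\frac{N-y_1-y_2}{N-2}.
\]
Continue along the segment from $x=y=(1,1)$ to $x^0=\frac N8(3,-1)$, $y^0=\frac N8(-1,3)$. All sums $x_i+y_i$ stay positive. At the endpoint, $\sigma=0$, $\sigma_x=(0,2)$, $\sigma_y=(2,0)$ and $\sigma_{x_1y_2}=1/(3N)$. This is a curved zero, and \eqref{eq:goal} holds.
\end{proof}

\subsection{Derivative data in normal coordinates}
Suppose that the logarithm $\xi$ of a sample point is already known. Hermite interpolation also needs the coordinates $(D\Exp_E(\xi))^{-1}[\Delta]$ of a velocity $\Delta$ at that point. This is a linear problem with explicit coefficients.

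\begin{theorem}\label{thm:dexp}
Let $2p\le n\le M$ and $\beta>0$. Every matrix program that computes $(D\Exp_E(\xi))^{-1}[\Delta]$ from $\xi$ and $\Delta\in T_{\Exp_E(\xi)}\St(n,p)$ obeys \eqref{eq:LB}.
\end{theorem}
\begin{proof}
\emph{Step 1: the two-sided family.} Let $\psi(z)=(1-e^{-z})/z$. Differentiating \eqref{eq:exp} gives
\[
 \mathcal J(\xi)\dot\xi:=e^{-\Omega}\,D\Exp_E(\xi)[\dot\xi]\,e^{-\gamma A}
 =\big(\psi(\ad\Omega)\dot\Omega\big)E+\gamma E\,\psi(-\gamma\ad A)\dot A .
\]
This is an operator on $T_E\St(n,p)$. It is entire in $\xi$ and equals the identity at $\xi=0$. By Lemmas~\ref{lem:h} and \ref{lem:upper} and continuation, the inverses $\mathcal J(\xi)^{-1}$ for complex $\xi$ form a set with $h\le(r+1)\omega$.

Let $B_1$ consist of the first $p$ rows of $B$. Take $A=\iota(X_1,Y_1)$ and $B_1=\iota(X_2,Y_2)$, and let the other rows of $B$ vanish. The linear map $\dot\xi\mapsto(\rho(\dot A),\rho(-\dot B_1^T),\rho(\dot B_1))$ is onto $(\C^{q\times q})^3$. By \eqref{eq:inter} and the skew-symmetry of $\psi(\ad\Omega)\dot\Omega$, it intertwines $\mathcal J$ with an entire two-sided family with $k=3$. The inverses of this family satisfy \eqref{eq:goal}, so it remains to find a curved zero.

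For scalar arguments, put $\Omega_x=\left[\begin{smallmatrix}2\beta x_1&x_2\\x_2&0\end{smallmatrix}\right]$, $\mathcal AZ=\Omega_xZ-Z\Omega_y$ and $t=x_1-y_1$. The family acts as
\[
 (z_1,z_2,z_3)\mapsto\big(W_{11}+\gamma\psi(-\gamma t)z_1,\ W_{12},\ W_{21}\big),\qquad
 W=\psi(\mathcal A)\begin{bmatrix}2\beta z_1&z_2\\z_3&0\end{bmatrix}.
\]

\emph{Step 2: the symbol.} Number the positions $11,12,21,22$ as $1,\dots,4$, and regard $\Psi=\psi(\mathcal A)$ and $K=\eta(\mathcal A)$ as symmetric $4\times4$ matrices. In terms of principal minors,
\[
 \sigma=2\beta\det\Psi_{\{1,2,3\}}+\gamma\psi(-\gamma t)\det\Psi_{\{2,3\}} .
\]
We have $1/\psi(z)=\eta(z)+z/2$, as well as $\mathcal A_{11}=2\beta t$ and $\mathcal A_{14}=\mathcal A_{44}=0$. Where $\Psi$ and $\psi(-\gamma t)$ are invertible, Jacobi's formula for complementary minors therefore gives $\sigma=\det\Psi\cdot\psi(-\gamma t)\cdot\tilde\sigma$, with
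\[
 \tilde\sigma=2\beta\,\eta(\gamma t)K_{44}+\gamma\,(K_{11}K_{44}-K_{14}^2).
\]

Write $x=(\alpha/\beta,b)$ and $y=(\alpha'/\beta,b')$ with $bb'\neq0$. Up to $O(\alpha^2)$, the matrix $\Omega_x$ has the eigenvalues $\alpha\pm b$ and the spectral projectors $\frac12\left[\begin{smallmatrix}1\pm\alpha/b&\pm1\\\pm1&1\mp\alpha/b\end{smallmatrix}\right]$. Put $e_{ij}=\eta(ib-jb'+\alpha-\alpha')$ for $i,j\in\{1,-1\}$. Modulo $\alpha^2$ and $\alpha'^2$,
\[
 K_{11},K_{44}=\frac14\sum_{i,j}\Big(1\pm\frac{i\alpha}b\Big)\Big(1\pm\frac{j\alpha'}{b'}\Big)e_{ij},\qquad
 K_{14}=\frac14\sum_{i,j}ij\,e_{ij},
\]
with the upper signs for $K_{11}$. None of these has terms linear in $(\alpha,\alpha')$.

Let $v_1=b-b'$ and $v_2=b+b'$, and write $\eta_i,\eta_i',\eta_i''$ for the values of $\eta,\eta',\eta''$ at $v_i$. At $\alpha=\alpha'=0$ we have $K_{11}=K_{44}=\frac12(\eta_1+\eta_2)$ and $K_{14}=\frac12(\eta_1-\eta_2)$. Hence
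\begin{equation}\label{eq:curve}
 \tilde\sigma=\gamma\eta_1\eta_2+\beta(\eta_1+\eta_2),\qquad\tilde\sigma_\alpha=\tilde\sigma_{\alpha'}=0 .
\end{equation}
The coefficients of $\alpha\alpha'$ in $K_{11}$, $K_{44}$ and $K_{14}$ are $Q+P$, $Q-P$ and $-\frac12(\eta_1''-\eta_2'')$, where
\[
 Q=-\frac{\eta_1''+\eta_2''}2+\frac{\eta_1-\eta_2}{2bb'},\qquad P=\frac{v_1\eta_1'-v_2\eta_2'}{2bb'} .
\]
The coefficient in $\eta(\gamma t)$ is $-\gamma^2/(6\beta^2)$. Using $z\eta'=z^2/4+\eta-\eta^2$ and $v_2^2-v_1^2=4bb'$, we find
\[
 \tilde\sigma_{\alpha\alpha'}=\beta-(\gamma\eta_2+\beta)\eta_1''-(\gamma\eta_1+\beta)\eta_2''
 +\frac{\eta_1^2-\eta_2^2}{2bb'}-\frac{\gamma^2(\eta_1+\eta_2)}{6\beta}.
\]

\emph{Step 3: a curved zero.} Insert $\eta''=(1-\eta)(\frac12-2\eta^2/z^2)$. On the curve $\gamma\eta_1\eta_2+\beta(\eta_1+\eta_2)=0$, this gives
\[
 \tilde\sigma_{\alpha\alpha'}=\eta_1\eta_2\left[\frac{\gamma(\beta^2-\beta+1)}{6\beta^2}
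 -\frac{2\beta(1-\eta_1)}{v_1^2}-\frac{2\beta(1-\eta_2)}{v_2^2}-\frac{\gamma(\eta_1-\eta_2)}{2\beta bb'}\right].
\]
The points $(v_1,v_2)=(\pi\mathrm i,3\pi\mathrm i)$ and $(\pi\mathrm i,5\pi\mathrm i)$ lie on the curve, since $\eta_1=\eta_2=0$ there. The bracket takes different values at these two points. Choose one at which it is nonzero.

At this point $\Psi$ is invertible, $\psi(-\gamma t)=1$ and $\eta_i'=v_i/4\ne0$. So $(\eta_1,\eta_2)$ are local coordinates in the $(b,b')$-plane, and $\tilde\sigma_b=\beta b/2\ne0$, $\tilde\sigma_{b'}=\beta b'/2\ne0$. At all other nearby points of the curve, $\eta_1\eta_2\ne0$ and hence $\tilde\sigma_{\alpha\alpha'}\ne0$. By \eqref{eq:curve}, the directions $\partial_\alpha$ and $\partial_{\alpha'}$ span $\ker\sigma_x$ and $\ker\sigma_y$. So these points are curved zeros.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}
A closed-form inverse makes each step of a barycenter iteration cheap, but in general it does not remove the iteration. Among analytic retractions with a profile, only the orthographic profile admits weighted barycenters in closed form. It limits the retraction to second order and prevents it from being analytic on the whole tangent bundle. For every other profile, the linearized barycenter equation contains all three-term Sylvester equations as limits. The same obstruction affects derivative data in normal coordinates, which supports the use of explicitly invertible retractions for Hermite interpolation in \cite{JZ2}.

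Several questions remain open.
\begin{itemize}
\item For $n>p$, Theorem~\ref{thm:main} constrains a retraction only in the directions $UA$. We have not determined which retractions with the profile $\varphi^{\mathsf O}$ have closed-form barycenters. Retractions without a profile, such as QR, are not covered.
\item For fixed equal weights we treated the profiles \eqref{eq:profiles}. For any other profile, Lemma~\ref{lem:wit} reduces the bound to finding a witness with $\kappa=1-N/2$.
\item We do not expect $\log p$ to be the true order of growth for $M=O(p)$. It would be interesting to know whether some power of $p$ is necessary.
\end{itemize}

\end{document}
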